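# The Price of Depth in Layered Multirate Control of Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracking layer is commonly summarized by a contract: as long as the layer above respects an input bound, it respects an input bound of its own and keeps the two outputs close. Such contracts compose, so a planner can be connected to a plant through any number of intermediate models. We determine what these models cost. The *price of depth* is the factor by which the planner must be slowed, relative to the best single tracking layer with the same actuator limit and precision, when all controllers, sampling rates, and intermediate contracts are chosen optimally. For single-input single-output systems, we give a formula for this price, with a two-sided error bound, that involves only the relative degrees. It holds for integrator chains at every precision, and for nested minimum-phase models at sufficiently fine precision. The worst-case price of $k$ tracking layers is $(2e/\pi)^{k+o(k)}$, and going from relative degree $1$ to $n$ in unit steps costs $n^{\frac12\ln n+O(1)}$. The lower bounds cover all causal controllers. For integrator chains, one additional number per interface makes the price bounded independently of $k$ and $n$, and smaller than $e$ for a velocity-controlled planner.

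## 1 Introduction

Layering divides a constrained control problem among models of increasing detail, each with its own controller and sampling rate [2]. For two linear models, Stamouli, Tsiamis, Morari, and Pappas [1] carry out this division explicitly. They propagate the input constraint of the detailed model to the simple one, and they compute a precision with which every trajectory that obeys the propagated input constraint is tracked.

The result of that construction is again a linear model with an input constraint, so the construction can be repeated. A jerk-controlled robot can be presented to the layer above as acceleration-controlled, and then as velocity-controlled. Input bounds travel up the stack, and tracking errors add. This raises a question that does not arise with two models: *how much of the actuator's authority reaches the top of the stack, compared with a design that skips the intermediate models?*

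We answer this question for single-input single-output systems. Since we optimize over all causal controllers, the loss we find cannot be blamed on a particular Lyapunov function or feedback structure. We make three contributions:

- We express the price of depth, up to a controlled error, as a sum of explicit terms, one per layer (Theorem 1). This holds for integrator chains at every precision, and for nested minimum-phase models at sufficiently fine precision.
- We deduce sharp growth laws (Corollary 1). When the relative degrees are large and widely separated, each additional layer costs a factor tending to $2e/\pi\approx1.73$. Doubling the relative degree at each layer has a polynomial price, and raising it by one at each layer has a superpolynomial price.
- For integrator chains, we show that the growth is caused by the format of the contract. It disappears when each interface also bounds the output derivative that the planner controls (Theorem 2).

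We also add a velocity-level model to the robot of [1]. With contracts that do not exploit sample holds, any stack through the acceleration-level model needs at least $41\%$ more jerk than a direct design.

Proofs are collected in Appendix A.

**Related Work.** Precision guarantees for a pair of models can be obtained from simulation functions [1, 3] or from reachability analysis [4]. Contract theories [5, 6] give conditions under which the guarantees of different layers compose, and [7] sums error bounds along a hierarchy of models. These results show that composition is sound. We are not aware of earlier bounds on how much it must lose as the number of layers grows.

For one layer and linear controllers, our problem belongs to $L_1$-optimal control [8]. On integrator chains, it is a form of Stechkin's problem on the half-line [9], which is dual to the Landau–Kolmogorov inequality. Schoenberg and Cavaretta [10] characterized the sharp constants of that inequality implicitly; see [11] for a discussion of explicit estimates. For an $L_2$ version, Kalyabin [12] obtained an exact formula containing the product $\prod_j\cot(\pi j/2r)$. The estimates of Section 3 are peak-norm counterparts of his formula and were suggested by it. We prove them as tools, in a form that covers nonlinear controllers.

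The controllers we use have classical origins. Butterworth pole patterns appear in cheap control [13], and cascades of moving averages are used in trajectory generation [14].

**Notation.** For a signal, $\|\cdot\|$ is the supremum norm on $[0,\infty)$. For a stable proper transfer function in the variable $\lambda$, $\|\cdot\|_1$ is its peak-to-peak gain, that is, the $L_1$ norm of its impulse response plus the modulus of its feedthrough. The constants implied by $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise. We write $\ln_+=\max\{\ln,0\}$.

## 2 Problem Formulation

Consider single-input single-output systems
$$
\Sigma_i:\quad \dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad x_i(0)=0,\qquad i=0,\dots,k.
$$
The planner acts on $\Sigma_0$, and $\Sigma_k$ is the plant. Their relative degrees satisfy
$$
1\le d=r_0<r_1<\dots<r_k=n,
$$
and the inputs are scaled so that $C_iA_i^{r_i-1}B_i=1$.

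**Assumption 1 (Nested Minimum-Phase Models).** For $i=1,\dots,k$, the matrix $\begin{bmatrix}\lambda I-A_i&-B_i\\ C_i&0\end{bmatrix}$ is invertible whenever $\operatorname{Re}\lambda\ge0$. Moreover, there is a matrix $P_i$ with $C_iP_i=C_{i-1}$ and $P_iA_{i-1}=A_iP_i$.

The second part is the continuous-time form of [1, Assumption 1] with $Q=0$, which is the case where [1] guarantees the input constraint at every low-level step. Assumption 1 is in force throughout. It holds for the *integrator chains* $y_i^{(r_i)}=u_i$, with $P_i$ padding a state with zeros.

The input $u_i$ is held constant over periods of length $T_i$, where $T_{i-1}/T_i$ is a positive integer. The period $T_0$ is given, and the others are design parameters. A *tracking controller* for layer $i$ is any causal map from $u_{i-1}$ to $u_i$. Since inputs determine states, this includes nonlinear, dynamic, and time-varying state feedback.

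**Definition 1 (Contracts).** A tracking controller meets the contract $(U_{i-1},U_i,\varepsilon_i)$, whose entries are positive, if every held input $u_{i-1}$ satisfies
$$
\|u_{i-1}\|\le U_{i-1}\quad\Longrightarrow\quad \|u_i\|\le U_i\ \text{ and }\ \|y_i-y_{i-1}\|\le\varepsilon_i. \tag{1}
$$

This is the type of guarantee used in [1]. We require the precision at all times, so that errors of layers with different rates can be added.

**Problem 1 (The Price of Depth).** Fix an actuator limit $U>0$ and a precision $\varepsilon>0$. Let $\mathcal A$ be the supremum of $U_0$ over all periods, controllers, and contracts met by them, subject to $U_k=U$ and $\sum_i\varepsilon_i\le\varepsilon$. Let $\mathcal A_{\rm dir}$ be the same quantity for the stack consisting only of $\Sigma_0$ and $\Sigma_k$. Determine
$$
\Pi=(\mathcal A_{\rm dir}/\mathcal A)^{1/d}.
$$

A stack of controllers is itself a controller, so $\Pi\ge1$. The exponent makes $\Pi$ a slowdown factor: executing a trajectory of a $d$-fold integrator $\Pi$ times more slowly divides its input by $\Pi^d$.

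## 3 Constraint Propagation across One Layer

In this section, $\bar\Sigma$ and $\Sigma$ are consecutive models with relative degrees $s<r$, and $(\bar U,U,\varepsilon)$ is a contract between them. Set
$$
\theta=s/r,\qquad p=\min\{s,r-s\}.
$$
Time scaling suggests that $\bar U$ is limited by a multiple of $\varepsilon^{1-\theta}U^\theta$. These powers compose without loss along a stack. The price of depth therefore comes from the multipliers, and we need their dependence on $r$ and $s$.

Let
$$
b(\lambda)=\sum_{j=0}^ra_j\lambda^j=\prod_{j=1}^r(\lambda+\zeta_j)
$$
be the Butterworth polynomial of degree $r$. We use the following classical facts [15], where $\gamma=\pi/(2r)$:
$$
\begin{gathered}
|\zeta_j|=1,\qquad \operatorname{Re}\zeta_j=\sin((2j-1)\gamma),\qquad b(\lambda)b(-\lambda)=1+(-1)^r\lambda^{2r},\\
a_0=1,\qquad a_j=a_{r-j},\qquad q_j:=\frac{a_j}{a_{j-1}}=\frac{\cos((j-1)\gamma)}{\sin(j\gamma)}.
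\end{gathered}\tag{2}
$$
Define
$$
\varphi(\theta)=\frac1\theta\int_0^\theta\ln\Big(e\,t\cot\frac{\pi t}2\Big)\,dt,\qquad 0<\theta\le1. \tag{3}
$$
The integrand is decreasing, so $\varphi$ decreases from $\varphi(0^+)=\ln(2e/\pi)$ to $\varphi(1)=0$.

**Lemma 1.** We have $\ln a_s=s\ln(r/s)+s\,\varphi(\theta)+O(\ln 2p)$.

### 3.1 A Limit for All Causal Controllers

**Proposition 1 (Necessary Condition for a Contract).** There is an absolute constant $c_1>0$ such that every contract that some controller meets satisfies
$$
\varepsilon^{1-\theta}U^\theta\ge c_1p^{-2}a_s\,\bar U. \tag{4}
$$
For integrator chains this holds without restriction. For other pairs it holds whenever $\varepsilon/\bar U$ is below a threshold that depends only on the pair.

The proof uses only the constant command $\bar u\equiv\bar U$, which is admissible at every sampling rate.

### 3.2 Tracking Controllers Based on Butterworth Polynomials

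Consider a linear controller on integrator chains. Let $X$ and $Y$ be the transfer functions from $\bar u$ to $\bar y-y$ and to $u$, respectively. They are linked by
$$
X(\lambda)+\lambda^{-r}Y(\lambda)=\lambda^{-s}. \tag{5}
$$
We choose a feedback with the structure used in [1]:
$$
u=R\bar u-\begin{bmatrix}a_0&\cdots&a_{r-1}\end{bmatrix}(x-P\bar x),\qquad
R=\begin{cases}0,&s\le r/2,\\ a_s,&s>r/2.\end{cases} \tag{6}
$$

**Lemma 2.** Under (6), the functions $X$ and $Y$ are stable and proper, $Y(0)=0$, and $\|X\|_1,\|Y\|_1\lesssim p^3a_s$.

**Proposition 2 (Sufficient Condition for a Contract).** There is an absolute constant $c_2$ with the following property. If
$$
\varepsilon^{1-\theta}U^\theta\ge c_2p^3a_s\,\bar U, \tag{7}
$$
then a linear controller meets the contract at every sufficiently small period that divides the period of $\bar\Sigma$. For integrator chains this holds without restriction. For other pairs it holds whenever $\varepsilon/U$ is below a threshold that depends only on the pair.

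The gap between (4) and (7) is a power of $p$ and does not otherwise depend on $r$. This is needed for finely spaced stacks, where a gap polynomial in $r$ would obscure the leading term.

## 4 The Price of Depth

Associate with each model the frequency $\omega_i=(U_i/\varepsilon)^{1/r_i}$. Up to error terms, Section 3 shows that layer $i$ requires
$$
\frac{\omega_i}{\omega_{i-1}}\approx\frac{r_i}{r_{i-1}}\,e^{\varphi(r_{i-1}/r_i)}.
$$
The first factor telescopes to $n/d$, which a direct design also pays. The second factor accumulates along the stack.

**Theorem 1 (The Price of Depth).** Let Assumption 1 hold. Suppose that the models are integrator chains, or that $\varepsilon/U$ is below a threshold that depends only on the models. Set $p_i=\min\{r_{i-1},r_i-r_{i-1}\}$ and
$$
\Delta=\frac{\ln 2d}{d}+\sum_{i=1}^k\frac{\ln 2p_i}{r_{i-1}}.
$$
Then, for every planner period $T_0$,
$$
\mathcal A^{1/d}=\frac dn\,\varepsilon^{\frac1d-\frac1n}\,U^{\frac1n}\exp\Big(-\sum_{i=1}^k\varphi\Big(\frac{r_{i-1}}{r_i}\Big)+O(\Delta)\Big), \tag{8}
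$$
and
$$
\ln\Pi=\sum_{i=1}^k\varphi\Big(\frac{r_{i-1}}{r_i}\Big)-\varphi\Big(\frac dn\Big)+O(\Delta). \tag{9}
$$

The implied constants do not depend on the depth or on the models.

**Corollary 1 (Growth Laws).** Under the hypotheses of Theorem 1, the following hold.

i) *Widely separated models.* Fix $k$, and let $d$ and all ratios $r_i/r_{i-1}$ tend to infinity. Then $\Pi\to(2e/\pi)^{k-1}$.

ii) *Worst case at a given depth.* For every $d$, the supremum of $\Pi$ over stacks with $k$ tracking layers is $(2e/\pi)^{k+O(\ln^22k)}$.

iii) *Doubling.* If $r_i=2^id$, then $\Pi$ is within absolute constant factors of $(n/d)^\beta$. Here $\beta=\frac{4\mathsf G}{\pi\ln2}-1\approx0.683$, and $\mathsf G$ is Catalan's constant.

iv) *Bounded steps.* If $r_i-r_{i-1}\le m$ for all $i$, then
$$
\ln\Pi\ge\tfrac12\ln_+^2(n/m)-\tfrac12\ln_+^2(d/m)-O(\ln(2n/d)).
$$
Equality holds, up to the error term, if all steps equal $m$. In particular, the stack with relative degrees $1,2,\dots,n$ has
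$$
\Pi=n^{\frac12\ln n+O(1)}.
$$

Thus, for a fixed planner degree, the price grows faster than every power of $n$ whenever each layer bridges a bounded gap in relative degree. Neither faster sampling nor nonlinear feedback avoids this.

## 5 Contracts with One Additional Bound

Under (1), each layer must be prepared for the input above it to remain saturated. The higher layers may never produce such an input, but the contract cannot say so. One additional number supplies enough of the missing information.

**Definition 2 (Augmented Contracts).** For integrator chains, an augmented contract adds $\|y_{i-1}^{(d)}\|\le W_{i-1}$ to the hypothesis of (1), and $\|y_i^{(d)}\|\le W_i$ to its conclusion, where $W_0=U_0$. Let $\Pi_{\rm aug}$ be the resulting price in Problem 1, with $W_1,\dots,W_k$ as further design parameters.

For a velocity-controlled planner, $W_i$ is a speed limit. Each layer is still verified separately, using only its two adjacent models.

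**Theorem 2 (Bounded Price with Augmented Contracts).** For every stack of integrator chains and all $U,\varepsilon,T_0>0$, the price $\Pi_{\rm aug}$ is bounded by a constant that depends only on $d$. If $d=1$, then
$$
\Pi_{\rm aug}\le\frac{n}{(n!)^{1/n}}<e.
$$

For the stack with relative degrees $1,2,\dots,n$, passing down a speed limit therefore reduces the price from $n^{\frac12\ln n+O(1)}$ to less than $e$.

## 6 Case Study: A Third Model for a Mobile Robot

The constants in Theorem 1 are not tuned for small degrees, so we treat the smallest example directly. Each axis of the robot in [1] is a triple integrator that tracks a double integrator. We place a single integrator on top, obtaining relative degrees $1,2,3$. Let $V=U_0$ be the planner's speed limit and $J=U_2$ the jerk limit.

In this section only, inputs are not held, and contracts must cover every measurable input of the layer above. Guarantees from continuous-time simulation functions [3] likewise make no use of holds.

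**Proposition 3 (The Cost of One Intermediate Model).** In this setting, for a total precision $\varepsilon$:

i) every stack with contracts of the form (1) requires $J\ge\frac{32\sqrt2}{9}V^3/\varepsilon^2$;

ii) a direct design exists with $J=\frac{32}{9}V^3/\varepsilon^2$;

iii) a stack with augmented contracts exists with $J=4V^3/\varepsilon^2$.

The three coefficients are approximately $5.03$, $3.56$, and $4$. Compared with the design in ii), the intermediate model raises the required jerk by at least $41\%$. With a speed limit in the interface, $12.5\%$ suffices.

## 7 Discussion and Future Work

Repeated constraint propagation is sound, but it has a cost that no choice of controllers removes. Within the class studied here, the cost is governed by the spacing of the relative degrees. It is a cost of certifying the layers separately with input bounds alone, and for integrator chains a slightly richer interface keeps it bounded.

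Several questions remain open. We have not determined the $O(1)$ term in the exponent for unit steps, and we have proved Theorem 2 only for integrator chains. Coupled multivariable systems, nonminimum-phase zeros, disturbances, and abstractions with $Q\ne0$ are also outside the present analysis.

## References

[1] C. Stamouli, A. Tsiamis, M. Morari, and G. J. Pappas, "Layered multirate control of constrained linear systems," arXiv:2504.10461, 2025.

[2] N. Matni, A. D. Ames, and J. C. Doyle, "Towards a theory of control architecture: A quantitative framework for layered multi-rate control," arXiv:2401.15185, 2024.

[3] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[4] M. Chen et al., "FaSTrack: A modular framework for real-time motion planning and guaranteed safe tracking," arXiv:2102.07039, 2021.

[5] M. Mazo Jr., W. Compton, M. H. Cohen, and A. D. Ames, "A contract theory for layered control architectures," arXiv:2409.14902, 2024.

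[6] Y. Takayama, A. Iovine, B. Besselink, G. Sandou, and A. Saoud, "Safety by invariance, liveness through refinement: Heterogeneous contract framework for co-design of layered control," arXiv:2605.04222, 2026.

[7] B. She, T. Hanks, J. Fairbanks, and M. Hale, "Control systems with model hierarchies: A category-theoretic framework," arXiv:2610.04582, 2026.

[8] M. A. Dahleh and J. B. Pearson, "$L^1$-optimal compensators for continuous-time systems," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[9] R. R. Akopyan, V. V. Arestov, and V. G. Timofeev, "Stechkin's problem on the approximation of the differentiation operator in the uniform norm on the half-line," *Math. Notes*, vol. 115, 2024.

[10] I. J. Schoenberg and A. Cavaretta, "Solution of Landau's problem concerning higher derivatives on the halfline," MRC Technical Summary Report, University of Wisconsin, 1970.

[11] A. Shadrin, "Landau–Kolmogorov inequality revisited," arXiv:1210.7708, 2012.

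[12] G. A. Kalyabin, "Sharp constants in inequalities for intermediate derivatives (the Gabushin case)," *Funct. Anal. Appl.*, vol. 38, 2004.

[13] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[14] L. Biagiotti and C. Melchiorri, "FIR filters for online trajectory planning with time- and frequency-domain specifications," *Control Engineering Practice*, vol. 20, 2012.

[15] L. Weinberg, *Network Analysis and Synthesis*. McGraw-Hill, 1962.

# Appendix

## A Proofs

We first record some consequences of (2). The ratios $q_j$ decrease in $j$. Since $p\gamma\le\pi/4$, and $(p+1)\gamma\le3\pi/8$ when $r\ge3$, we have
$$
q_p\ge1,\qquad q_p\gtrsim r/p,\qquad\text{and, if } r\ge3,\quad q_{p+2}\gtrsim r/p. \tag{10}
$$
For real $\omega$, we have $|b(\mathrm i\omega)|^2=1+\omega^{2r}$ and
$$
\sum_{j=1}^r\frac1{|\mathrm i\omega+\zeta_j|}\le
\begin{cases}2r,&|\omega|\le1/2,\\ r(2+\ln r),&\text{for all }\omega.\end{cases} \tag{11}
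$$
The first bound uses $|\zeta_j|=1$. The second uses symmetry and $\operatorname{Re}\zeta_j\ge(2j-1)/r$ for $2j-1\le r$.

### A.1 Proof of Lemma 1

Let $\Psi(\theta)=\int_0^\theta\ln\cot(\pi t/2)\,dt$. The integrand is odd about $1/2$, so
$$
\Psi(1-\theta)=\Psi(\theta)=\theta\,(\varphi(\theta)-\ln\theta). \tag{12}
$$
Set $f(t)=\ln\cot(\gamma t)$. By (2),
$$
\ln a_s=\ln a_p=\sum_{j=1}^pf(j)-\ln\cos(p\gamma)=\sum_{j=1}^pf(j)+O(1).
$$
On $(0,r/2]$, the function $f$ is decreasing and equals $-\ln(\gamma t)+O(1)$. Hence
$$
0\le\int_0^pf-\sum_{j=1}^pf(j)\le\int_0^1f-f(p)=O(\ln2p).
$$
Finally, $\int_0^pf=r\Psi(p/r)=r\Psi(\theta)$, and (12) gives the claim. ∎

### A.2 Proof of Proposition 1

Apply the command $\bar u\equiv\bar U$. After dividing the resulting signals by $\bar U$, we may assume $\bar U=1$. Steps 1–3 concern integrator chains.

*Step 1: Reductions.* Let $E$ and $Z$ be the Laplace transforms of $\bar y-y$ and $u$. They are holomorphic for $\operatorname{Re}\lambda>0$, where
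$$
E+\lambda^{-r}Z=\lambda^{-s-1},\qquad |E|\le\frac{\varepsilon}{\operatorname{Re}\lambda},\qquad |Z|\le\frac U{\operatorname{Re}\lambda}. \tag{13}
$$
We use only these properties. Replace $(E,Z)$ by $(\tau^{s+1}E(\tau\lambda),\tau^{s+1-r}Z(\tau\lambda))$ with $\tau^r=U/\varepsilon$. Both numerators in (13) become $\kappa=\varepsilon^{1-\theta}U^\theta$.

The pair $(\lambda^{-2}Z(1/\lambda),\lambda^{-2}E(1/\lambda))$ satisfies the same relations with $r-s$ in place of $s$. We may therefore assume $s=p$.

Evaluating (13) at $\lambda=1$ gives $\kappa\ge1/2$, which settles $r=2$. Assume from now on that $r\ge3$.

*Step 2: A test polynomial.* Define
$$
h(\lambda)=\frac{b(\lambda)-2b(\lambda/2)+1}{\lambda^2}.
$$
This is a polynomial of degree $r-2$. Its coefficient of $\lambda^p$ is $(1-2^{-p-1})a_{p+2}$.

Let $\lambda=\sigma+\mathrm i\omega$ with $0\le\sigma\le1/r$. The product formula for $b$ gives
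$$
|b(\lambda)|\le|b(\mathrm i\omega)|\exp\Big(\frac1r\sum_j|\mathrm i\omega+\zeta_j|^{-1}\Big).
$$
By (11), this is $\lesssim r\max\{1,|\lambda|\}^r$, and it is $\lesssim1$ if $|\omega|\le1/2$. On the left half of the unit disk, we have $|b(\lambda)|\le|b(-\lambda)|$, because $b$ is a real Hurwitz polynomial. Hence $|b(\lambda)|^2\le2$ there, by (2).

It follows that
$$
|h(\lambda)|\lesssim r\,|\lambda|^{-2}\max\{1,|\lambda|\}^r \tag{14}
$$
on the line $\operatorname{Re}\lambda=1/r$ and on the arc of the unit circle to its left. On the part of the line where $|\omega|\le1/2$, we have the stronger bound $|h(\lambda)|\lesssim|\lambda|^{-2}$.

*Step 3: Contour integration.* Cauchy's formula gives
$$
a_{p+2}\lesssim\Big|\oint_{|\lambda|=1}h(\lambda)\lambda^{-p-1}\,d\lambda\Big|.
$$
The arc to the left of the line contributes $O(r)$. On the arc to its right, use (13) to write the integrand as $hE+h\lambda^{-r}Z$.

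Move the integral of $hE$ to the chord $\{\operatorname{Re}\lambda=1/r,\ |\lambda|\le1\}$. There $|E|\le\kappa r$, so the modulus of this integral is
$$
\lesssim\kappa r\Big(\int_{\mathbb R}\frac{d\omega}{r^{-2}+\omega^2}+r\Big)\lesssim\kappa r^2.
$$
Move the integral of $h\lambda^{-r}Z$ to the two rays $\{\operatorname{Re}\lambda=1/r,\ |\lambda|\ge1\}$. This is allowed because the integrand decays like $|\lambda|^{-2}$ in $\operatorname{Re}\lambda\ge1/r$. By (14), the result is again $O(\kappa r^2)$.

Since $\kappa\ge1/2$, we conclude that $a_{p+2}\lesssim\kappa r^2$. By (10), $a_{p+2}\gtrsim(r/p)^2a_p$. Therefore $\kappa\ge c_0p^{-2}a_p$ for an absolute constant $c_0>0$.

*Step 4: General pairs.* Set $c_1=c_0/2$ and $\kappa_0=c_1p^{-2}a_s$. If no threshold exists, there are contracts $(1,U^{[j]},\varepsilon^{[j]})$ that are met and violate (4), with $\varepsilon^{[j]}\to0$. Let $u^{[j]}$ be the corresponding responses to the constant command.

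Define $\tau_j\to0$ by $\varepsilon^{[j]}=\kappa_0\tau_j^s$. The violation of (4) implies that $v_j(t)=\tau_j^{r-s}u^{[j]}(\tau_jt)$ is bounded by $\kappa_0$. Pass to a weak-star limit $v$.

Let $g$ be the impulse response of $\Sigma$. Uniformly on compact sets,
$$
\tau_j^{1-r}g(\tau_jt)\to\frac{t^{r-1}}{(r-1)!},\qquad \tau_j^{-s}\bar y(\tau_jt)\to\frac{t^s}{s!}.
$$
Dividing the error bound at time $\tau_jt$ by $\tau_j^s$ and taking the limit yields
$$
\Big|\int_0^t\frac{(t-t')^{r-1}}{(r-1)!}v(t')\,dt'-\frac{t^s}{s!}\Big|\le\kappa_0\quad(t\ge0),\qquad \|v\|\le\kappa_0.
$$
Steps 1–3 now give $\kappa_0\ge2\kappa_0$, a contradiction. ∎

### A.3 Proof of Lemma 2

Suppose first that $s=p$, and let $L(\lambda)=\sum_{j=1}^pa_{p-j}\lambda^{-j}$. The feedback (6) gives
$$
X=\lambda^{-p}-\frac Lb=\frac1b\sum_{j=0}^{r-p}a_{p+j}\lambda^j,\qquad
Y=\frac{\lambda^r}{b}L=\lambda^{r-p}-\lambda^rX. \tag{15}
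$$
For $s=r-p>r/2$, the symmetry $a_j=a_{r-j}$ shows that (6) gives the pair $(Y(1/\lambda),X(1/\lambda))$ instead. All four functions are stable and proper, and $Y(0)=X(\infty)=0$. It remains to bound their gains.

*Step 1: Estimates on the imaginary axis.* Write
$$
\lambda=\mathrm i\omega,\qquad q=q_p,\qquad x=q|\omega|,\qquad D=\lambda\frac{d}{d\lambda},\qquad\Gamma=p^3a_p.
$$
By (10), $r|\omega|\lesssim px$. Monotonicity of the ratios gives $a_{p+j}\le a_pq^j$ for $-p\le j\le r-p$.

By (11), $|Db/b|\lesssim r|\omega|+(r|\omega|)^{3/2}$. Also, $r|\lambda^r/b|\le r|\omega|$. Hence both $g=1/b$ and $g=\lambda^r/b$ satisfy
$$
|g|\le1,\qquad |Dg|\lesssim p^{3/2}(x+x^{3/2}). \tag{16}
$$

Let $x_0=1-1/(2p)$, so that $x_0^p\ge1/2$. For $x\ge x_0$, every term of $L$, including $\lambda^{-p}$, has modulus at most $2a_p/x$. Then (15) and (16) give
$$
|X|,|Y|\lesssim\Gamma/x,\qquad |DX|,|DY|\lesssim\Gamma x^{1/2}.
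$$
For $x\le x_0$, the second expression for $X$ gives $|X|\le a_p/(1-x)\le2pa_p$ and
$$
|DX|\lesssim\frac{a_px}{(1-x)^2}+p^{5/2}a_px\lesssim\Gamma x.
$$
In this range $|\omega|\le1$, so the second expression for $Y$ gives
$$
|DY|\le r|\omega|(1+|X|)+|DX|\lesssim\Gamma x.
$$

Let $m$ be either $Y$ or $X-a_p/(1+q\lambda)$. Since $m(0)=0$, the estimates above imply
$$
|m|\lesssim\Gamma\min\{x,x^{-1}\},\qquad |Dm|\lesssim\Gamma\min\{x,x^{1/2}\}. \tag{17}
$$

*Step 2: From frequency to peak gain.* We use the Carlson–Beurling inequality
$$
\|f\|_{L_1}\lesssim\|\hat f\|_{L_2}^{1/2}\,\|\hat f'\|_{L_2}^{1/2},
$$
which follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

Split $m(\mathrm i\omega)$ by a smooth dyadic partition of unity into pieces supported on $2^{j-1}\le x\le2^{j+1}$, $j\in\mathbb Z$. Let $M_j$ and $M_j'$ be the suprema of $|m|$ and $|Dm|$ on this set. Dilation of the frequency preserves the $L_1$ norm of the inverse Fourier transform. Thus the $j$th piece contributes $\lesssim\sqrt{M_j(M_j+M_j')}$.

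By (17), this is $\lesssim\Gamma2^j$ for $j\le0$ and $\lesssim\Gamma2^{-j/4}$ for $j>0$. Summing gives $\|m\|_1\lesssim\Gamma$.

The substitution $\lambda\mapsto1/\lambda$ changes only the sign of $D$ and reverses the order of the dyadic blocks. The same argument therefore gives $\|m(1/\lambda)\|_1\lesssim\Gamma$. Finally, the subtracted terms $a_p/(1+q\lambda)$ and $a_p\lambda/(\lambda+q)$ have gains $a_p$ and $2a_p$. ∎

### A.4 Proof of Proposition 2

Set $\tau=(\varepsilon/U)^{1/r}$. Let $(X_j,Y_j)$ be the pair of Lemma 2 for the degrees $j<r$. Choose $c_2$ so that $\Gamma:=c_2p^3a_s/3$ bounds both gains of $(X_s,Y_s)$. Condition (7) reads
$$
\varepsilon\ge3\Gamma\tau^s\bar U,\qquad U\ge3\Gamma\tau^{s-r}\bar U.
$$
We first construct an unsampled controller with error gain at most $2\Gamma\tau^s$ and input gain at most $2\Gamma\tau^{s-r}$. In this proof, the constants in $O(\cdot)$ may depend on the pair.

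*Integrator chains.* Rescaling time in (6) gives the transfer functions $\tau^sX_s(\tau\lambda)$ and $\tau^{s-r}Y_s(\tau\lambda)$. They have the required gains for every $\tau>0$.

*General pairs.* The state $z=x-P\bar x$ obeys
$$
\dot z=Az+Bu-P\bar B\bar u,\qquad y-\bar y=Cz.
$$
Assumption 1 implies stabilizability, so we may set $u=Kz+v$ with $A_K=A+BK$ Hurwitz. Then $y-\bar y=Gv-H\bar u$, where
$$
G=C(\lambda I-A_K)^{-1}B,\qquad H=C(\lambda I-A_K)^{-1}P\bar B.
$$
Write $\mu=\lambda+1$. State feedback preserves the determinant in Assumption 1, the relative degree, and the leading Markov parameter. Hence $(\mu^rG)^{-1}$ is stable and equals $1$ at infinity.

For $j<r$, we have $CA_K^jP\bar B=CA^jP\bar B=\bar C\bar A^j\bar B$. Therefore
$$
H=\sum_{j=s}^{r-1}h_j\mu^{-j}+\mu^{-r}H_0,\qquad h_s=1,
$$
with $H_0$ stable and proper. Choose
$$
v=(\mu^rG)^{-1}N_\tau\bar u,\qquad N_\tau=H_0+\sum_{j=s}^{r-1}h_j\tau^{j-r}Y_j(\tau\mu).
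$$
By (5),
$$
\bar y-y=\sum_{j=s}^{r-1}h_j\tau^jX_j(\tau\mu)\,\bar u.
$$
Replacing $\lambda$ by $\tau\mu$ does not increase a peak gain. The error gain is thus at most $\tau^s(\Gamma+O(\tau))$.

The transfer function from $\bar u$ to $u$ has the form $(1+f_1)N_\tau+f_2$, where $f_1$ and $f_2$ are stable, strictly proper, and independent of $\tau$. Since $Y_s(0)=0$, the product
$$
f_1\,Y_s(\tau\mu)=\tau\,(\mu f_1)\,\frac{Y_s(\tau\mu)}{\tau\mu}
$$
has gain $O(\tau)$. The input gain is thus at most $\tau^{s-r}(\Gamma+O(\tau))$. Both gains are as required for small $\tau$.

*Sampling.* In both cases, the controller has the form $u=\mathbf K\xi+\mathbf R\bar u$. Here $\xi$ consists of $z$ and the states of a stable filter driven by $\bar u$, and the closed loop is exponentially stable.

Apply this law with a hold of period $T$ that divides the period of $\bar u$. The term $\mathbf R\bar u$ is unaffected. The hold adds the input disturbance $w(t)=\mathbf K(\xi(\ell T)-\xi(t))$, where $\ell=\lfloor t/T\rfloor$. On every finite horizon $[0,t_1]$,
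$$
\sup|w|\le cT(\sup|\xi|+\|\bar u\|),\qquad \sup|\xi|\le c(\sup|w|+\|\bar u\|),
$$
with $c$ independent of $T$ and $t_1$. Hence the gain from $\bar u$ to $w$ tends to zero with $T$. For small $T$, the error and input gains are therefore at most $3\Gamma\tau^s$ and $3\Gamma\tau^{s-r}$. ∎

### A.5 Proof of Theorem 1

Set $\theta_i=r_{i-1}/r_i$ and $\delta_i=1/r_{i-1}-1/r_i$. Let $\kappa_i^-$ and $\kappa_i^+$ be the coefficients of $\bar U$ in (4) and (7) for layer $i$. Lemma 1 gives
$$
\sum_{i=1}^k\frac{\ln\kappa_i^\pm}{r_{i-1}}=\ln\frac nd+\sum_{i=1}^k\varphi(\theta_i)+O(\Delta). \tag{18}
$$

*Upper bound on $\mathcal A$.* Inequality (4) for layer $i$ is equivalent to
$$
U_{i-1}^{1/r_{i-1}}\le\varepsilon_i^{\delta_i}\,U_i^{1/r_i}\,(\kappa_i^-)^{-1/r_{i-1}}.
$$
If it holds for every layer, then multiplying and using $\varepsilon_i\le\varepsilon$ gives
$$
U_0^{1/d}\le\varepsilon^{\frac1d-\frac1n}U^{\frac1n}\prod_i(\kappa_i^-)^{-1/r_{i-1}}. \tag{19}
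$$
This covers integrator chains.

For other models, let $\eta>0$ be the smallest of the thresholds in Proposition 1. Every layer satisfies
$$
U_{i-1}\le\max\{\varepsilon/\eta,\ \varepsilon^{1-\theta_i}U_i^{\theta_i}/\kappa_i^-\}.
$$
If (4) fails at layer $i$, then $U_{i-1}\le\varepsilon/\eta$. Applying the last display up the stack gives $U_0\le c\varepsilon$, where $c$ depends only on the models. For small $\varepsilon/U$, this also implies (19).

*Lower bound on $\mathcal A$.* Take $\varepsilon_i=\delta_i\varepsilon$, which is admissible because $\sum_i\delta_i\le1$. Starting from $U_k=U$, define $U_{i-1}$ by equality in (7).

Each $\varepsilon_i/U_i$ is a fixed multiple of $(\varepsilon/U)^{r_i/n}$. Thus Proposition 2 applies to every layer under the hypotheses of the theorem. Choosing $T_1,\dots,T_k$ in this order, we obtain a feasible design with
$$
U_0^{1/d}=\varepsilon^{\frac1d-\frac1n}U^{\frac1n}\prod_i\delta_i^{\delta_i}\prod_i(\kappa_i^+)^{-1/r_{i-1}}.
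$$
Since $\delta_i=\sum_{j=r_{i-1}}^{r_i-1}\frac1{j(j+1)}$,
$$
\sum_i\delta_i\ln\frac1{\delta_i}\le\sum_{j\ge d}\frac{\ln(j(j+1))}{j(j+1)}\lesssim\frac{\ln2d}d.
$$
Together with (18) and (19), this proves (8).

The pair $(\Sigma_0,\Sigma_k)$ satisfies Assumption 1 with $P=P_k\cdots P_1$. Applying (8) to it, with error $O(\ln(2d)/d)$, and taking the ratio proves (9). ∎

### A.6 Proof of Corollary 1

The sequence $\ln(2j)/j$ is nonincreasing for integers $j\ge1$, and $p_i\le r_{i-1}$.

i) We have $\Delta\le(k+1)\ln(2d)/d\to0$, and all arguments of $\varphi$ in (9) tend to zero.

ii) Since $r_{i-1}\ge i$, we have $\Delta=O(\ln^22k)$. The upper bound follows from $0\le\varphi\le\ln(2e/\pi)$.

For the lower bound, take $r_i=2^{i^2}d$, so that $\Delta=O(1)$. By (3), $\varphi(\theta)=\ln(2e/\pi)+O(\theta^2)$ for $\theta\le1/2$. Hence $\ln\Pi=k\ln(2e/\pi)+O(1)$.

iii) Here $\Delta=O(1)$ and $k=\log_2(n/d)$. The identity $\int_0^{\pi/4}\ln\cot t\,dt=\mathsf G$ gives $\varphi(1/2)=4\mathsf G/\pi-\ln2$.

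iv) Consider one layer with degrees $s<r$, and set $x=(r-s)/s$. We claim that
$$
\varphi(s/r)=\int_s^r\ln_+\Big(\frac t{r-s}\Big)\frac{dt}t+O\Big(\ln\frac rs\Big). \tag{20}
$$
If $x\ge1$, both the left side and the integral are $O(\ln(r/s))$, because $\varphi$ is bounded and $t/(r-s)\le2$. If $x\le1$, then (12) gives
$$
\varphi(s/r)=-\ln(1+x)+x\ln\frac{1+x}x+x\,\varphi(1-s/r)=x\ln\frac1x+O(x).
$$
The integral also equals $x\ln(1/x)+O(x)$, and $x\lesssim\ln(r/s)$. This proves (20).

Furthermore, $\ln(2p)/s\le\min\{1,x\}\lesssim\ln(r/s)$, so $\Delta=O(\ln(2n/d))$. Sum (20) over the layers. The integrals add up to at least
$$
\int_d^n\ln_+(t/m)\,\frac{dt}t=\tfrac12\ln_+^2(n/m)-\tfrac12\ln_+^2(d/m),
$$
with equality if all steps equal $m$. Now apply (9). ∎

### A.7 Proof of Theorem 2

Consecutive layers can be merged, so it suffices to treat the degrees $d,d+1,\dots,n$. Extend all signals by zero to negative times. For $\tau>0$, define
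$$
(My)(t)=\frac1\tau\int_{t-\tau}^ty(t')\,dt',\qquad (Sy)(t)=y(t-n\tau).
$$
Each layer will enforce $y_i=Fy_{i-1}$, where $F=M\sum_{j=0}^{d-1}g_jS^j$.

The input $u_i$ is then a finite combination of delays of $u_{i-1}$ by multiples of $\tau$. If $\tau/T_0$ is rational, this is an exact held-input law, with $T_1=\dots=T_k$ dividing both $\tau$ and $T_0$. The bounds below are continuous in $\tau$, so this restriction does not affect the supremum.

*The case $d=1$.* Take $F=M$. Each layer meets the augmented contract with
$$
W_i=U_0,\qquad U_i=2U_{i-1}/\tau,\qquad \varepsilon_i=\tau U_0/2.
$$
Solving $\varepsilon=(n-1)\tau U_0/2$ and $U=(2/\tau)^{n-1}U_0$ gives
$$
U_0=\Big(\frac{\varepsilon}{n-1}\Big)^{1-1/n}U^{1/n}.
$$
For a direct design with speed limit $V$, the constant command forces $\varepsilon\ge Vt-Ut^n/n!$ for all $t\ge0$. Maximizing over $t$ yields
$$
\mathcal A_{\rm dir}\le\Big(\frac{n\varepsilon}{n-1}\Big)^{1-1/n}\Big(\frac U{(n-1)!}\Big)^{1/n}.
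$$
The ratio of these two expressions is $n/(n!)^{1/n}<e$.

*General $d$.* Below, $c,c',c''$ are positive constants that depend only on $d$. We choose the $g_j$ so that $F$ fixes all polynomials of degree less than $d$.

Take $n\tau$ as the unit of time. On these polynomials, $M$ is unipotent, and $M^{-1}$ is a polynomial in $1/n$ whose constant term is the identity. Let $\ell_0,\dots,\ell_{d-1}$ be the Lagrange basis for the nodes $0,-1,\dots,1-d$, and set $g_j=(M^{-1}\ell_j)(0)$. For every such polynomial $f$,
$$
(Ff)(0)=\sum_jg_j(Mf)(-j)=f(0).
$$
By shift invariance, $Ff=f$. Moreover, $|g_0-1|+\sum_{j\ge1}|g_j|\le c/n$.

In the original time unit, the kernel of $F$ is therefore the uniform density on $[0,\tau]$ plus a function of $L_1$ norm at most $c/n$ supported in $[0,dn\tau]$. Taylor's formula gives
$$
\|Fy-y\|\le\Big(\tau^d+\frac cn(dn\tau)^d\Big)\|y^{(d)}\|\le\frac{c'}n(n\tau)^d\|y^{(d)}\|.
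$$
Each layer thus meets the augmented contract with
$$
W_i=\Big(1+\frac cn\Big)W_{i-1},\qquad U_i=\frac2\tau\Big(1+\frac cn\Big)U_{i-1},\qquad \varepsilon_i=\frac{c'}n(n\tau)^dW_{i-1}.
$$
The total error is at most $c'e^c(n\tau)^dU_0$, and the plant input is at most $e^c(2/\tau)^{n-d}U_0$. With $\tau=2(\varepsilon/U)^{1/n}$, this permits
$$
U_0=c''n^{-d}\varepsilon^{1-d/n}U^{d/n}.
$$
By (8) for a single layer, $\mathcal A_{\rm dir}$ exceeds this value by at most a factor depending on $d$. ∎

### A.8 Proof of Proposition 3

i) Consider a layer with degrees $s$ and $s+1$ that meets the contract $(\bar U,U,\varepsilon')$. Let $w=y-\bar y$ be its error under the command $\bar u\equiv-\bar U$. Both $w$ and $w^{(s+1)}$ are bounded on $(0,\infty)$, so all intermediate derivatives are bounded.

Now switch the command to $+\bar U$ at a time $t_0>0$. By causality, the error agrees with $w$ until $t_0$, and its $s$th derivative then jumps by $-2\bar U$. Taylor's formula and the contract give, for all $t\ge0$,
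$$
-2\varepsilon'\le\sum_{j=1}^sw^{(j)}(t_0)\frac{t^j}{j!}-2\bar U\frac{t^s}{s!}+U\frac{t^{s+1}}{(s+1)!}.
$$
Average over $t_0\in(0,t_1)$ and let $t_1\to\infty$. The sum vanishes in the limit, because each $w^{(j-1)}$ is bounded. Optimizing over $t$ gives $\varepsilon'\ge\bar U^2/U$ for $s=1$, and $\varepsilon'\ge\frac83\bar U^3/U^2$ for $s=2$.

For the stack, the arithmetic–geometric mean inequality then yields
$$
\varepsilon\ge\frac{V^2}{U_1}+\frac{8U_1^3}{3J^2}\ge\frac43\,8^{1/4}\,V^{3/2}J^{-1/2}.
$$
Squaring proves i).

ii) Let $y_2=\rho*y_0$, where $\rho$ is the triangular probability density on $[0,3\tau]$ with its peak at $\tau$. Its mean is $4\tau/3$, and the measure $\rho''$ has total variation $2/\tau^2$. Hence
$$
\|y_2-y_0\|\le4\tau V/3,\qquad \|u_2\|\le2V/\tau^2.
$$
Take $\tau=3\varepsilon/(4V)$.

iii) Use the two moving averages of Appendix A.7 with $\tau=\varepsilon/V$. The total error is at most $\tau V=\varepsilon$, and the jerk is at most $4V/\tau^2=4V^3/\varepsilon^2$. ∎
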